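\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Sharp Bounds on $H$-Intersecting Graph Families\\ for Well-Connected Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
Sason proved that an $H$-intersecting family contains at most a fraction $2^{-(\chi(H)-1)}$ of all graphs
on its vertex set, while the graphs containing a fixed copy of $H$ form a fraction $2^{-e(H)}$. This paper
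closes the gap for wide classes of graphs, however sparse they are relative to their order. If $H$ is
$4$-edge-connected or vertex-transitive, with $v$ vertices and maximum degree $\Delta$, the fraction is at most
$2^{-e(H)}(212\Delta)^{v}$. If also the minimum degree is at least $\Delta/2$, it is at most
$2^{-e(H)}\Delta^{(1/2+o(1))v}$ as $\Delta\to\infty$, and the constant $1/2$ is optimal. Both bounds extend to
disconnected and poorly connected graphs with an explicit extra factor. We also show that fixing a copy of $H$ is exactly and
uniquely optimal whenever $H$ is $16$-edge-connected and satisfies a stability condition on its approximate
automorphisms. This determines the largest $H$-intersecting families for almost all $d$-regular graphs $H$, for every
fixed $d\ge 60000$. The proofs combine entropy, a sequential coupling, and packings of spanning trees.

\vspace*{0.1cm}
\noindent{\bf 2020 Mathematics Subject Classification (MSC).} 05D05, 05C35, 05C80, 94A15.}

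\section{Introduction}

A family of graphs on a common vertex set is $H$-intersecting if any two of its members share a copy of $H$.
Let $m(H)$ be the supremum, over all $n$, of the fraction of the graphs on $n$ labeled vertices that such a
family can contain. Taking all graphs that contain one fixed copy of $H$ shows that $m(H)\ge 2^{-e(H)}$, where
$e(H)$ is the number of edges. The basic problem is to decide how far this construction is from optimal.

For a triangle, the problem goes back to Simonovits and S\'os. Chung, Graham, Frankl, and Shearer \cite{CGFS}
proved $m(K_3)\le 1/4$ by entropy, and Ellis, Filmus, and Friedgut \cite{EFF} obtained the exact value $1/8$ by
Fourier analysis. The equality $m(K_t)=2^{-\binom t2}$ was then proved for $t=4$ by Berger and Zhao \cite{BZ},
for $t=5$ by Mani and Zhang (see \cite{FH}), and for all large $t$ by Fang and Huang \cite{FH}. Fixing a copy
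is not always optimal. It fails for stars with at least two edges, for the path with three edges (see \cite{BZ}), and
for very unbalanced complete bipartite graphs \cite{BL}.

For an arbitrary nonempty graph $H$, Sason \cite{Sason} extended the argument of \cite{CGFS} to give
\begin{equation}\label{eq:sason}
m(H)\le 2^{-(\chi(H)-1)}.
\end{equation}
The first nontrivial bounds for bipartite graphs are due to Gillott \cite{Gillott}, who proved that
$m(C_4)<1/2$ and that $m(K_{3,t})$ decays at least polynomially in $t$. Building on this, Han and Wang \cite{HW}
showed that $m(H)$ is bounded away from $1/2$ unless $H$ is a star forest.

No bound in terms of $\chi(H)$ alone can have an exponent larger than $\binom{\chi(H)}2$, as cliques show. Such
a bound therefore stays constant on graphs of bounded degree, whereas $e(H)$ grows linearly with the number $v$ of
vertices. This paper shows that, for well-connected graphs, the number of edges gives the correct exponent, even
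when the degrees do not grow with $v$.

The first part proves that every graph $H$ with $v$ vertices and maximum degree $\Delta\ge1$ satisfies
\begin{equation}\label{eq:intro}
2^{-e(H)}\le m(H)\le 2^{-e(H)}\sqrt{M(H)}\,(212\Delta)^{v}.
\end{equation}
Here $M(H)$ is a multinomial coefficient, which equals $1$ if $H$ is $4$-edge-connected or vertex-transitive.
For $d$-regular graphs in these classes, $m(H)=2^{-(1-O(\log d/d))e(H)}$, uniformly in $v$. When the minimum
degree is at least $\Delta/2$, the last factor in \eqref{eq:intro} improves to $\Delta^{(1/2+o(1))v}$, and a
construction shows that this is best possible. A companion bound, with no assumption on connectivity or
degrees, improves \eqref{eq:sason} for every graph of degeneracy at least $26$.

The second part removes the error factor altogether for $16$-edge-connected graphs whose approximate
automorphisms are close to true ones, in the sense of Definition~\ref{def:stable}. Large cliques are of this
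kind, so the result contains the theorem of \cite{FH}. So are almost all $d$-regular graphs, for each fixed
$d\ge60000$. This gives infinitely many connected graphs of bounded degree whose extremal families are known exactly.
The numerical constants have not been optimized.

Section~\ref{sec:prelim} collects the tools, including the coupling on which both parts rest.
Section~\ref{sec:general} derives the general bounds and examines their tightness, and
Section~\ref{sec:exact} contains the exact results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Intersecting families of graphs}

Throughout, $H$ is a nonempty simple graph with $v$ vertices and maximum degree $\Delta$. We assume that it has no
isolated vertices, since they do not affect $m(H)$. Graphs on $[n]=\{1,\dots,n\}$, where $n\ge v$, are
identified with subsets of $E=E(K_n)$. A \emph{copy} of $H$ is the edge set of a subgraph of $K_n$ isomorphic to $H$.

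\begin{definition}
A family $\G$ of graphs on $[n]$ is \emph{$H$-intersecting} if $G\cap G'$ contains a copy of $H$ for all
$G,G'\in\G$. Its \emph{density} is $|\G|\,2^{-\binom n2}$. The supremum of these densities is $m(H)$, and
$\gamma(H)=-\log_2 m(H)$.
\end{definition}

A graph and its complement cannot both lie in $\G$, so $1\le\gamma(H)\le e(H)$. In this notation,
\eqref{eq:sason} reads $\gamma(H)\ge\chi(H)-1$. Passing to a subgraph of $H$ cannot increase $\gamma(H)$.
For $x\in[0,1]^E$, put
\[
\|x\|^2=\sum_{f\in E}x_f^2,\qquad \Sigma_H(x)=\sum_{H'}\ \prod_{f\in H'}x_f,
\]
where $H'$ runs over the copies of $H$.

\subsection{Edge-connectivity and spanning trees}

\begin{proposition}[Nash-Williams \cite{NW}, Tutte \cite{Tutte}]\label{prop:NW}
Every $2t$-edge-connected graph has $t$ edge-disjoint spanning trees.
\end{proposition}

\begin{definition}\label{def:M}
The \emph{pieces} of $H$ are its maximal $4$-edge-connected subgraphs with at least two vertices. If there are
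$c$ pieces, and their isomorphism classes have sizes $c_1,\dots,c_s$, let
\[
M(H)=\frac{c!}{c_1!\cdots c_s!}.
\]
\end{definition}

The pieces are vertex-disjoint, and they are found by repeatedly splitting a component along a cut of at most
three edges. There are at most $v-1$ splits, so at most $3(v-1)$ edges lie in no piece. If $H$ is
$4$-edge-connected, there is one piece. If $H$ is vertex-transitive, its automorphisms permute the pieces
transitively. In both cases $M(H)=1$.

\subsection{A sequential coupling}

A \emph{decision tree} asks adaptively whether edges of $K_n$ belong to an input graph, never repeats a question,
and stops at a leaf. For a leaf $\lambda$, let $F_\lambda$ be the set of unqueried edges, and let $Y_\lambda$ be
the set of queried edges reported present. A uniformly random input reaches $\lambda$ with probability
$2^{-|E\setminus F_\lambda|}$. Under any distribution on the leaves, the two answers at a node of positive
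probability have conditional probabilities $(1\pm\rho)/2$ for some $\rho\in[0,1]$, called the \emph{bias} of the node.

The next lemma is a variant of Marton's coordinate-by-coordinate coupling \cite{Marton}. The idea of studying
intersecting families through independent perturbations whose probabilities have small $\ell_2$-norm is due to
Gillott \cite{Gillott}. The features needed here are an exponential moment bound and the fact that the perturbed
edges are never read.

\begin{lemma}\label{lem:coupling}
Let $\omega>0$, and let $P$ be a distribution on the leaves of a decision tree such that
$P(\lambda)\le 2^{-|E\setminus F_\lambda|}/\omega$ for every $\lambda$. There is a randomized procedure that
adaptively reads some edges of a uniformly random graph $U$, and outputs a leaf $\lambda$ with distribution $P$
and a set $A\subseteq E\setminus F_\lambda$, such that the following hold.
\begin{enumerate}[(a)]
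\item The unread edges are those of $F_\lambda\cup A$, and $U\cap Y_\lambda\subseteq A$.
\item Given $\lambda$, the edges $f\notin F_\lambda$ belong to $A$ independently, with probabilities
$w_f=w_f(\lambda)\le 2\rho_f/(1+\rho_f)$, where $\rho_f$ is the bias of the node at which $f$ was queried.
\item With $w_f=0$ on $F_\lambda$, we have $\Ex\exp(\|w\|^2/20)\le\omega^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Walk down the tree from its root. At a node that queries $f$ and has bias $\rho$, call the likelier answer
\emph{favored}, breaking ties arbitrarily. With probability $\rho$, put $f$ in $A$ and give the favored answer
without reading $U$. Otherwise read whether $f\in U$, and give the opposite answer. Whatever has happened before,
the favored answer is given with probability $\rho+(1-\rho)/2=(1+\rho)/2$. Hence $\lambda$ has distribution $P$,
and (a) holds.

The probability of a pair $(\lambda,A)$ is a product with one factor for each queried edge. This gives (b), with
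$w_f=2\rho_f/(1+\rho_f)$ if the answer for $f$ was favored, and $w_f=0$ otherwise.

For (c), let $p_f$ be the conditional probability of the answer given for $f$, and consider
\begin{equation}\label{eq:product}
\prod_{f\notin F_\lambda}(2p_f)^{-1/2}\exp(w_f^2/20).
\end{equation}
Given the past, the factor arising at a node of bias $\rho$ has expectation
\[
\frac12\left(\sqrt{1+\rho}\,\exp\Bigl(\frac{\rho^2}{5(1+\rho)^2}\Bigr)+\sqrt{1-\rho}\right)
\le\frac12\left(\sqrt{1+\rho}+\sqrt{1-\rho}+\frac{\rho^2}{4}\right)\le1.
\]
Here we used $\eu^y\le1+5y/4$ on $[0,1/20]$, and $\sqrt{1+\rho}+\sqrt{1-\rho}\le2-\rho^2/4$. Thus
\eqref{eq:product} has expectation at most $1$. Since
$\prod_f 2p_f=2^{|E\setminus F_\lambda|}P(\lambda)\le1/\omega$, (c) follows.
\end{proof}

Conditionally on the entire history of the procedure, the unread edges belong to $U$ independently with
probability $1/2$. This is the source of the factor $2^{-e(H)}$ in all the bounds below.

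\section{Bounds for general graphs}\label{sec:general}

This section first reduces the intersection problem to a weighted count of copies of $H$, and then estimates that
count by means of spanning trees.

\subsection{Reduction to a weighted count}

\begin{proposition}\label{prop:reduction}
Let $\G$ be an $H$-intersecting family of density $\alpha=2^{-\gamma}>0$. Then there is $x\in[0,1]^E$ with
$\|x\|^2\le256\gamma$ and
\begin{equation}\label{eq:reduction}
\alpha^2\le 2\cdot4^{-e(H)}\,\Sigma_H(x).
\end{equation}
\end{proposition}

\begin{proof}
Recall that $\gamma\ge1$.
\begin{itemize}
\item Let $Y$ be uniformly distributed on $\G$. Build a decision tree as follows. As long as some unqueried
edge belongs to $Y$ with conditional probability in $[1/3,2/3]$, given the answers so far, query the first such
edge. Stop when there is none. Let $P$ be the distribution of the leaf reached by $Y$, and let $\beta_\lambda>0$ be
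the fraction of the sets $Z\subseteq F_\lambda$ for which $Y_\lambda\cup Z\in\G$. Then
\[
P(\lambda)=2^{-|E\setminus F_\lambda|}\,\beta_\lambda/\alpha,\qquad\text{and hence}\qquad
\Ex[1/\beta_\lambda]=1/\alpha .
\]
Apply Lemma~\ref{lem:coupling} with $\omega=\alpha$. All biases are at most $1/3$, so $w_f\le1/2$. Define
$x=x(\lambda)\in[0,1]^E$ by $x_f=1$ on $F_\lambda$ and $x_f=2w_f$ elsewhere.

\item Given $\lambda$, choose $Z\subseteq F_\lambda$ uniformly subject to $Y_\lambda\cup Z\in\G$, independently of
$U$ and $A$. By the stopping rule, the indicator of each event $\{f\in Z\}$ has entropy at most
$\log_23-\frac23<\frac{12}{13}$ bits. Subadditivity of Shannon entropy gives
$\log_2(\beta_\lambda2^{|F_\lambda|})\le\frac{12}{13}|F_\lambda|$, that is,
\[
|F_\lambda|\le13\log_2(1/\beta_\lambda).
\]

\item Call $\lambda$ \emph{good} if $\beta_\lambda\ge\alpha^2/4$ and $\|w\|^2\le50\gamma$. By Markov's inequality,
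the first condition fails with probability at most $\alpha/4$. By Lemma~\ref{lem:coupling}(c), the second fails
with probability at most $2^{\gamma/2}\eu^{-5\gamma/2}\le2^{-3\gamma}\le\alpha/4$. For a good leaf,
\[
\|x\|^2\le13(2\gamma+2)+200\gamma\le256\gamma.
\]

\item If $U\in\G$, then $U\cap(Y_\lambda\cup Z)$ contains a copy of $H$, and this copy lies in $U\cap(A\cup Z)$.
The edges of $A\cup Z$ are unread. So, for each fixed copy $H'$,
\begin{align*}
\Pr[H'\subseteq U\cap(A\cup Z)\mid\lambda]
&\le2^{-e(H)}\cdot\frac{2^{-|H'\cap F_\lambda|}}{\beta_\lambda}\prod_{f\in H'\setminus F_\lambda}w_f
=\frac{4^{-e(H)}}{\beta_\lambda}\prod_{f\in H'}x_f .
\end{align*}

\item Summing over the copies and averaging over $\lambda$ yields
\[
\alpha=\Pr[U\in\G]\le\frac\alpha2+\frac{4^{-e(H)}}{\alpha}\,\max_{\lambda\text{ good}}\Sigma_H(x(\lambda)),
\]
which is \eqref{eq:reduction}.\qedhere
\end{itemize}
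\end{proof}

The weighted count is estimated by the Cauchy--Schwarz inequality, in the spirit of the weighted subgraph
inequalities in \cite{Friedgut}. We cover the vertices by two spanning forests, and count each forest as an
unordered set of edges. The resulting factorial is what keeps the loss per vertex independent of $v$.

\begin{lemma}\label{lem:count}
Let $J$ be the union of the $c\ge1$ pieces of $H$, and let $r=|V(J)|-c$. Let $T_1,T_2$ be edge-disjoint forests,
each consisting of one spanning tree of every piece. Then, for every $x\in[0,1]^E$,
\begin{equation}\label{eq:count}
\Sigma_J(x)\le\frac{\sqrt{|\Aut T_1|\,|\Aut T_2|}}{|\Aut J|}\cdot\frac{\|x\|^{2r}}{r!}.
\end{equation}
Moreover, $|\Aut J|\ge c!/M(H)$, and
\begin{equation}\label{eq:aut}
|\Aut T_i|\le\min\Bigl\{r!,\ \ c!\,(2\Delta)^r,\ \ c!\,2^r\prod_{u}\deg_{T_i}(u)!\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi$ run over the injections $V(J)\to[n]$. As all weights are at most $1$,
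\[
|\Aut J|\,\Sigma_J(x)\le\sum_\phi\prod_{f\in T_1}x_{\phi(f)}\prod_{f\in T_2}x_{\phi(f)}
\le\prod_{i=1}^2\Bigl(\sum_\phi\prod_{f\in T_i}x_{\phi(f)}^2\Bigr)^{1/2}.
\]
A set of $r$ edges equals $\phi(T_i)$ for at most $|\Aut T_i|$ injections. The sum of $\prod_{f\in S}x_f^2$ over all
sets $S$ of $r$ edges is at most $\|x\|^{2r}/r!$. This proves \eqref{eq:count}. Permuting isomorphic pieces gives
the bound on $|\Aut J|$.

Every piece has at least five vertices, so an automorphism of $T_i$ is determined by its action on the $r$
edges. This gives the first bound in \eqref{eq:aut}. For the others, root each tree of $T_i$. An automorphism is
specified by a permutation of the trees, the images of the roots, and, at each vertex, the images of its children.
A tree with $a$ vertices offers $a\le2^{a-1}$ images for a root. A vertex with $b$ children offers at most
$b!\le\Delta^b$ choices. Multiplying these numbers completes the proof.
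\end{proof}

\subsection{Upper bounds}

\begin{proposition}\label{prop:main}
Let $H$ be a graph with $v$ vertices and maximum degree $\Delta$.
\begin{enumerate}[(1)]
\item The largest density of an $H$-intersecting family satisfies
\begin{equation}\label{eq:main1}
m(H)\le2^{-e(H)}\sqrt{M(H)}\,(212\Delta)^v .
\end{equation}
\item If $\Delta\ge2$ and the minimum degree is at least $\Delta/2$, then, for an absolute constant $C$,
\begin{equation}\label{eq:main2}
m(H)\le2^{-e(H)}\sqrt{M(H)}\,\bigl(C\Delta\log_2^2\Delta\bigr)^{v/2}.
\end{equation}
\item Independently of $\Delta$ and $M(H)$,
\begin{equation}\label{eq:main3}
\gamma(H)\ge e(H)-\tfrac v2\log_2\gamma(H)-7v .
\end{equation}
\item If $H$ is $4$-edge-connected, then $\gamma(H)\ge(v-1)/(1400\Delta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $H$ has no pieces, then $e(H)\le3v$, and Items (1)--(3) are trivial. Otherwise, use the notation of
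Lemma~\ref{lem:count}; the forests $T_1,T_2$ exist by Proposition~\ref{prop:NW}. Consider an $H$-intersecting family
of density $2^{-\gamma}$. Since $m(H)\ge2^{-e(H)}$, it suffices to treat families with
$\gamma\le e(H)\le\Delta v/2$. The family is $J$-intersecting, and $e(J)\ge e(H)-3(v-1)$.
Proposition~\ref{prop:reduction}, applied to $J$, and Lemma~\ref{lem:count} give
\begin{equation}\label{eq:master}
4^{e(H)-\gamma}\le64^v\,\frac{\max_i|\Aut T_i|}{|\Aut J|}\cdot\frac{(256\gamma)^r}{r!}.
\end{equation}
Also, since $r\le v$,
\begin{equation}\label{eq:factorial}
\frac{(256\gamma)^r}{r!}\le(128\Delta)^r\,\frac{v^r}{r!}\le(128\,\eu\,\Delta)^v .
\end{equation}

By \eqref{eq:factorial} and the second bound in \eqref{eq:aut}, the right-hand side of \eqref{eq:master} is at most
$M(H)(2^{14}\eu\,\Delta^2)^v$. As $128\sqrt{\eu}<212$, Item (1) follows.

For Item (2), we replace $T_1,T_2$ by forests with few automorphisms. Put $\ell=\lceil\log_2\Delta\rceil$.
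\begin{itemize}
\item Let $J'=J\setminus(T_1\cup T_2)$, regarded as a graph on $V(J)$. At most $5v$ edges of $H$ are missing from
$J'$, so at most $40v/\Delta$ vertices have degree less than $\Delta/4$ in $J'$.
\item Color the edges of $J'$ properly from a palette of $2\Delta$ colors. Choose two disjoint sets of $\ell$ colors
uniformly at random, and let $G_1,G_2$ be the corresponding spanning subgraphs of $J'$. Their degrees are at most
$\ell$. If $u$ has degree at least $\Delta/4$ in $J'$, then $\deg_{G_i}(u)$ is hypergeometric, with mean at least
$\ell/8$ and variance at most its mean. By Chebyshev's inequality, $\Pr[\deg_{G_i}(u)<\ell/16]\le32/\ell$.
\item At most $16v/\ell$ components of $G_i$ contain a vertex of degree at least $\ell/16$. The expected number of
components of $G_i$ is thus at most $40v/\Delta+48v/\ell\le88v/\ell$. Fix the colors so that both graphs have at
most $176v/\ell$ components.
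\item Take a maximal forest of $G_i$, and add at most $176v/\ell$ edges of $T_i$ to obtain a forest $T_i'$
consisting of one spanning tree of every piece. The forests $T_1',T_2'$ are edge-disjoint. Each added edge multiplies
the product of the factorials of the degrees by at most $\Delta^2$, so
\[
\prod_u\deg_{T_i'}(u)!\le\ell^{2v}\Delta^{352v/\ell}\le(2^{352}\ell^2)^v .
\]
\end{itemize}
Now use \eqref{eq:master} for $T_1',T_2'$, with \eqref{eq:factorial} and the third bound in \eqref{eq:aut}. This
proves Item (2).

By the first bound in \eqref{eq:aut}, inequality \eqref{eq:master} gives $4^{e(H)-\gamma}\le(2^{14}\gamma)^v$.
Letting $\gamma$ approach $\gamma(H)$ proves Item (3).

In Item (4), $J=H$ and $r=v-1$. Proposition~\ref{prop:reduction} and Lemma~\ref{lem:count} give
$4^{e(H)-\gamma}\le2(512\,\eu\,\Delta\gamma/r)^r$. If $\gamma<r/(1400\Delta)$, the right-hand side is at most $2$.
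Then $\gamma\ge e(H)-\frac12>r$, which is a contradiction.
\end{proof}

By Item (4), $\gamma(H)$ is of order $e(H)$ for all $4$-edge-connected graphs of bounded degree. The next corollary
identifies the leading constant as the degree grows.

\begin{corollary}[Regular graphs]\label{cor:regular}
Let $H$ be $d$-regular. If $H$ is $4$-edge-connected or vertex-transitive, then
\[
1-\frac{2\log_2(212d)}{d}\le\frac{\gamma(H)}{e(H)}\le1 .
\]
For an arbitrary $d$-regular graph, the same holds with $14(\log_2v)/d^2$ subtracted from the left-hand side.
\end{corollary}

\begin{proof}
The first statement is \eqref{eq:main1} with $M(H)=1$ and $e(H)=dv/2$. In general, a vertex in a piece of order at
most $d/2$ meets more than $d/2$ edges that lie in no piece, so there are at most $12v/d$ such vertices. There are at
most $2v/d$ larger pieces. Hence $M(H)\le c!\le v^{14v/d}$.
\end{proof}

We next compare these bounds with \eqref{eq:sason}. A graph is \emph{$t$-critical} if its chromatic number is $t$ and
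all its proper subgraphs are $(t-1)$-colorable. The \emph{degeneracy} of $H$ is the largest minimum degree of a
subgraph; it is at least $\chi(H)-1$.

\begin{corollary}[Chromatic number and degeneracy]\label{cor:chromatic}
\leavevmode
\begin{enumerate}[(1)]
\item If $H$ has a $t$-critical subgraph on $u$ vertices, where $t\ge5$, then
\[
\gamma(H)\ge u\Bigl(\frac{t-1}{2}-\log_2(212\Delta)\Bigr).
\]
\item If $H$ has a subgraph of minimum degree at least $d\ge1$, then
\[
\gamma(H)\ge\binom{d+1}{2}-(d+1)(\log_2d+7).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
A $t$-critical graph is $(t-1)$-edge-connected \cite{Dirac}. So Item (1) follows by applying \eqref{eq:main1} to the
subgraph. For Item (2), we may assume that $H$ itself has minimum degree at least $d$, that $\gamma(H)\le d^2$, and that
$d/2\ge\log_2d+7$. Then \eqref{eq:main3} gives $\gamma(H)\ge v(d/2-\log_2d-7)$, and $v\ge d+1$.
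\end{proof}

\begin{remark}
For $d\ge26$, the bound in Item (2) exceeds $d$. It therefore improves \eqref{eq:sason} for every graph of degeneracy
at least $26$, bipartite or not. When $t=\chi(H)$ is large compared with $\log\Delta$, Item (1) multiplies the
exponent in \eqref{eq:sason} by about $u/2$, and $u$ can be arbitrarily large for a given $t$.
\end{remark}

\subsection{Tightness}

\begin{proposition}\label{prop:tight}
For every even $D\ge8$ and every $s\ge1$, there is a $4$-edge-connected graph $H$ on $v=s(D+4)$ vertices, with all
degrees between $D-1$ and $D+5$, such that
\[
m(H)\ge2^{-e(H)}\Bigl(4^{-D}\sqrt{(D-1)!}\Bigr)^{s}=2^{-e(H)}\,\Delta^{(1/2-o(1))v}.
\]
Here $o(1)\to0$ as $D\to\infty$, uniformly in $s$.
\end{proposition}

\begin{proof}
Take disjoint sets $V_i$ and $W_i$ of sizes $D$ and $4$, for $i\in[s]$. Let $\Gamma$ consist of a clique on each
$V_i\cup W_i$ and a perfect matching between $W_i$ and $W_{i+1}$ for each $i<s$. Obtain $H$ from $\Gamma$ by deleting,
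inside each $V_i$, the $2D-3$ edges of the square of a spanning path. Each set $V_i\cup W_i$ still spans a $K_{4,D}$,
so $H$ is $4$-edge-connected, and its degrees are as stated.

Let $\G$ consist of the graphs $G$ on $V(\Gamma)$ for which $\Gamma\setminus G$ is a union of perfect matchings, one
on each $V_i$. Two perfect matchings of $V_i$ together form disjoint edges and cycles. Each of these fits in the
square of a path of the same order, so their union fits in the square of a spanning path of $V_i$. Every
permutation of $V_i$ is an automorphism of $\Gamma$. It follows that $\G$ is $H$-intersecting. Its density is
$((D-1)!!)^s\,2^{-e(H)-s(2D-3)}$, and $(D-1)!!\ge\sqrt{(D-1)!}$.
\end{proof}

Thus the exponent $v/2$ in \eqref{eq:main2} is optimal, however large $v$ is compared with $\Delta$. Taking $s=1$ and
$d=D-1$ shows that a loss of order $d\log d$ in Corollary~\ref{cor:chromatic}(2) is also unavoidable.

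Proposition~\ref{prop:main} gives nothing new for paths, cycles, or cubic graphs. We also do not know whether its
dependence on $M(H)$, or on the maximum rather than the average degree, is needed.

\begin{question}
Does $\gamma(H)/e(H)\to1$ for every sequence of graphs whose average degree tends to infinity?
\end{question}

\section{Exact results}\label{sec:exact}

Proposition~\ref{prop:tight} exploits the fact that a graph slightly larger than $H$ may contain very many copies of $H$.
This section shows that fixing a copy is optimal under a condition that rules this out.

\subsection{A criterion for optimality}

The coupling is now run on the decision tree that is best at locating a copy of $H$. The coupled procedure itself
yields a competing tree, and comparing the two leaves no loss.

\begin{proposition}\label{prop:criterion}
Suppose that, for every copy $H_0$ of $H$ in $K_n$ and every $x\in[0,1]^{E\setminus H_0}$,
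\begin{equation}\label{eq:criterion}
\sum_{H'}\ \prod_{f\in H'\setminus H_0}x_f\le\exp\Bigl(\frac1{40}\sum_{f\notin H_0}x_f^4\Bigr),
\end{equation}
where $H'$ runs over the copies of $H$. Then every $H$-intersecting family $\G$ on $[n]$ has density at most
$2^{-e(H)}$. Equality holds if and only if $\G$ consists of all graphs containing a fixed copy of $H$.
\end{proposition}

\begin{proof}
Let $\G$ have density $\alpha>0$.
\begin{itemize}
\item Call a decision tree an \emph{$H$-tree} if $F_\lambda$ is a copy of $H$ for every leaf $\lambda$. Its
\emph{value} is the probability that $Y_\lambda\cup F_\lambda\in\G$ for a uniformly random input. Let $\omega\le1$ be the
largest value of an $H$-tree. A member of $\G$ contains a copy of $H$, and the tree that queries all edges outside this
copy has positive value. So $\omega>0$.

\item Apply Lemma~\ref{lem:coupling} to an $H$-tree of value $\omega$, where $P$ is the distribution of the leaf of a
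uniformly random input conditioned on $Y_\lambda\cup F_\lambda\in\G$. Let $\mathcal R$ be the history of the procedure,
and let $N\ge1$ be the number of copies of $H$ in $F_\lambda\cup A$. Put
\[
a=\frac1N\sum_{H'\subseteq F_\lambda\cup A}\Pr[U\cup H'\in\G\mid\mathcal R]\in[0,1].
\]

\item If $U\in\G$, then $U\cap(Y_\lambda\cup F_\lambda)$ contains a copy $H'$, and $H'\subseteq F_\lambda\cup A$. The
edges of $F_\lambda\cup A$ are unread, so each such copy satisfies
\[
\Pr[H'\subseteq U,\ U\in\G\mid\mathcal R]=2^{-e(H)}\Pr[U\cup H'\in\G\mid\mathcal R].
\]
Summing over $H'$ and averaging gives $\alpha\le2^{-e(H)}\,\Ex[Na]$.

\item Continue the procedure by choosing one of the $N$ copies uniformly at random, and reading all unread edges
outside it. Once its internal randomness is fixed, the extended procedure is an $H$-tree with input $U$. The average
value of these trees is $\Ex a$. Therefore $\Ex a^2\le\Ex a\le\omega$.

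\item By Lemma~\ref{lem:coupling}(b), and by \eqref{eq:criterion} with $H_0=F_\lambda$ and $x_f=\sqrt{w_f}$,
\[
\Ex[N^2\mid\lambda]=\sum_{H',H''}\ \prod_{f\in(H'\cup H'')\setminus F_\lambda}w_f
\le\Bigl(\sum_{H'}\ \prod_{f\in H'\setminus F_\lambda}\sqrt{w_f}\Bigr)^2\le\exp(\|w\|^2/20).
\]
Hence $\Ex N^2\le\omega^{-1/2}$, by Lemma~\ref{lem:coupling}(c).
\end{itemize}
The Cauchy--Schwarz inequality now gives
\[
2^{e(H)}\alpha\le\sqrt{\Ex a^2\;\Ex N^2}\le\omega^{1/4}\le1 .
\]
If $\alpha=2^{-e(H)}$, then $\omega=1$. Running the optimal tree on the empty graph shows that some copy $H_0$ is itself a
member of $\G$. Every member must then contain $H_0$, and the density forces $\G$ to contain all such graphs.
The converse is clear.
\end{proof}

\subsection{Stable graphs}

\begin{definition}\label{def:stable}
Let $\kappa>0$. The graph $H$ is \emph{$\kappa$-stable} if the following holds whenever $H$ is regarded as a subgraph of
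a complete graph $K_n$. Every copy $H'$ of $H$ equals $\pi(H)$ for some injection $\pi\colon V(H)\to[n]$ that moves at
most $|H'\setminus H|/\kappa$ vertices.
\end{definition}

This notion is closely related to the quantitative asymmetry of Kim, Sudakov, and Vu \cite{KSV} and to the robustly
self-ordered graphs of Goldreich and Wigderson \cite{GW}, except that true automorphisms are allowed.

\begin{proposition}\label{prop:exact}
Let $H$ be $16$-edge-connected and $\kappa$-stable, with $\kappa\ge2500\ln\Delta$. For every $n\ge v$, every
$H$-intersecting family $\G$ on $[n]$ satisfies
\[
|\G|\le2^{\binom n2-e(H)},
\]
with equality if and only if $\G$ consists of all graphs containing a fixed copy of $H$.
\end{proposition}

\begin{proof}
We verify \eqref{eq:criterion}, identifying $H$ with $H_0$. Note that $\Delta\ge16$. Fix edge-disjoint spanning trees
$T_1,\dots,T_8$ of $H$, and put $\delta=1/161$. For each copy $H'\ne H$, fix an injection $\pi$ with $\pi(H)=H'$ whose
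set $X$ of moved vertices is as small as possible. Write $j=|X|\ge1$ and $S=H'\setminus H$, so that $|S|\ge\kappa j$. We
construct a random subset of $S$ from which $H'$ can be recovered with little extra information.

\medskip\noindent\emph{Step 1: clusters.}
On $X\cup\pi(X)$, form the graph whose edges are the edges of $H$ inside $X$ and the pairs $\{u,\pi(u)\}$, $u\in X$.
Call its components \emph{clusters}; there are at most $j$ of them. For a cluster $Q$, let $\pi_Q$ agree with $\pi$ on
$X\cap Q$ and fix the other vertices of $H$. If $u\in X\cap Q$ and $\pi(u)\in V(H)$, then $\pi(u)\in X\cap Q$. Hence
$\pi_Q$ is injective. It agrees with $\pi$ on every edge of $H$ that meets $X\cap Q$, so the sets
$S_Q=\pi_Q(H)\setminus H$ partition $S$. Every edge of $S_Q$ has an endpoint in $Q$.

If $S_Q$ were empty, then $\pi_Q$ would be an automorphism of $H$, and $\pi\circ\pi_Q^{-1}$ would map $H$ to $H'$ while
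moving fewer vertices. Thus $\pi_Q(H)\ne H$, and stability gives $|S_Q|\ge\kappa$.

\medskip\noindent\emph{Step 2: a random subset of $S$.}
Choose $i\in[8]$ uniformly. Root $T_i$ at the least vertex of $V(H)\setminus X$, or at the least vertex of $H$ if
$X=V(H)$. Let $R=R_1\cup R_2\cup R_3$, where the following choices are independent:
\begin{itemize}
\item $R_1$ consists of those edges of $S$ that are images of an edge joining a vertex of $X$ to its parent in $T_i$;
\item $R_2$ contains one uniformly random edge of each $S_Q$;
\item $R_3$ contains each edge of $S$ independently with probability $\delta$.
\end{itemize}
Then $R\ne\emptyset$, and each $f\in S$ belongs to $R$ with probability at most $1/8+1/\kappa+\delta\le1/4$. By Jensen's
inequality,
\begin{equation}\label{eq:jensen}
\prod_{f\in S}x_f\le\prod_{f\in S}x_f^{4\Pr[f\in R]}\le\Ex\prod_{f\in R}x_f^4 .
\end{equation}
Since $|R_1\cup R_2|\le2j$, conditioning on $R_1$ and $R_2$ shows that, for any set $R_0$ of $b$ edges,
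\begin{equation}\label{eq:point}
\Pr[R=R_0]\le\delta^{\,b-2j}(1-\delta)^{\kappa j-b}.
\end{equation}

\medskip\noindent\emph{Step 3: recovering the copy.}
Fix $R_0$, with $|R_0|=b\ge1$, and fix $j$. We claim that at most $4^b\Delta^{11j}$ copies have $|X|=j$ and
$\Pr[R=R_0]>0$. If there is such a copy, then $R_0$ is contained in it, so $\Gamma=H\cup R_0$ has maximum degree at most
$2\Delta$. For each such copy, fix an outcome with $R=R_0$. If $u\in X$ has parent $u'$ in $T_i$, then $\pi(u)$ and
$\pi(u')$ are adjacent in $\Gamma$. Consequently, $i$, $X$, and the image of the root leave at most $(2\Delta)^j$
possibilities for $\pi$.

If $j=v$, the image of the root is a non-isolated vertex of $\Gamma$. There are then at most
$8(j+2b)(2\Delta)^j\le4^b\Delta^{11j}$ copies.

If $j<v$, the root is fixed by $\pi$, and it remains to count the sets $X$. Let $L$ consist of $X$, $\pi(X)$, and the
parents of the vertices of $X$, so that $|L|\le3j$. For $u\in X$, follow $T_i$ from $u$ towards the root, up to the first
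unmoved vertex. This path and its image under $\pi$ both lie in $\Gamma[L]$, and they end at the same vertex. So $u$ and
$\pi(u)$ are in the same component of $\Gamma[L]$. It follows that every component of $\Gamma[L]$ contains a whole
cluster, and hence an endpoint of an edge of $R_2\subseteq R_0$.

To specify $L$, choose one such endpoint in each component, in at most $4^b$ ways, and the sizes of the components, in
at most $8^j$ ways. A connected set of size $a$ containing a given vertex is traced by a walk of length $2(a-1)$ from that
vertex. This leaves at most $(2\Delta)^{6j}$ choices for $L$. There are then at most $8^j$ choices for $X\subseteq L$, and
$8$ for $i$. The number of copies is at most
\[
4^b\cdot8^{2j+1}(2\Delta)^{7j}\le4^b(2^{16}\Delta^7)^j\le4^b\Delta^{11j},
\]
as claimed.

\medskip\noindent\emph{Step 4: summation.}
We have $4\delta/(1-\delta)=1/40$. Also, $2\delta^{-2}\le16^4\le\Delta^4$ and $(1-\delta)^\kappa\le\Delta^{-15}$. By
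\eqref{eq:point} and Step 3,
\[
\sum_{H'\ne H}\Pr[R=R_0]\le40^{-b}\sum_{j\ge1}\bigl(\Delta^{11}\delta^{-2}(1-\delta)^\kappa\bigr)^j
\le40^{-b}\sum_{j\ge1}2^{-j}=40^{-b}.
\]
Together with \eqref{eq:jensen}, this yields
\[
\sum_{H'}\ \prod_{f\in H'\setminus H}x_f\le1+\sum_{\emptyset\ne R_0\subseteq E\setminus H}\ \prod_{f\in R_0}\frac{x_f^4}{40}
=\prod_{f\notin H}\Bigl(1+\frac{x_f^4}{40}\Bigr).
\]
This implies \eqref{eq:criterion}, and Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\begin{remark}
A copy of $K_t$ with $j$ new vertices has at least $j(t-1)/2$ new edges, and it is reached by moving $j$ vertices. So
$K_t$ is $\frac{t-1}2$-stable, and Proposition~\ref{prop:exact} recovers the theorem of Fang and Huang \cite{FH} for
$t>60000$. Since no hypothesis of the proposition involves $v$, it also applies to arbitrarily large graphs of a fixed
degree, as shown next.
\end{remark}

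\begin{corollary}[Almost all regular graphs]\label{cor:random}
Fix $d\ge60000$, and let $H$ be a uniformly random $d$-regular graph on $v$ vertices, with $dv$ even. With probability
tending to $1$ as $v\to\infty$, the following holds for all $n\ge v$. The largest $H$-intersecting families on $[n]$ have
size $2^{\binom n2-dv/2}$, and each consists of all graphs containing a fixed copy of $H$.
\end{corollary}

\begin{proof}
We use two standard facts for fixed $d\ge3$ (see \cite{Wormald}). First, $H$ is $d$-connected with probability tending to
$1$. Second, $H$ is distributed as the configuration model conditioned on being simple, an event whose probability is
bounded away from zero. Since $d/2-10\ge2500\ln d$, it suffices to show that $H$ is $(d/2-10)$-stable with probability
tending to $1$. At least $dj/2$ edges meet any set of $j$ vertices. It is therefore enough to exclude an injection $\pi$
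with a moved set $X$ of size $j\ge1$ such that more than $10j$ edges $f\in H$ meeting $X$ satisfy $\pi(f)\in H$.

Suppose that there is such an injection. At most $j/2$ of these edges have $\pi(f)=f$, since $\pi$ must then exchange
the ends of $f$. From the others, choose greedily $f_1,\dots,f_{3j}$ so that the $6j$ edges $f_a,\pi(f_a)$ are distinct;
each choice excludes at most three candidates.

Images outside $V(H)$ need not be distinguished, so there are at most $v^j(v+1)^j$ choices for $X$ and $\pi$. There are at
most $\binom{jv}{3j}\le v^{3j}$ choices for the pairs $f_a$. In the configuration model, $6j$ prescribed distinct pairs
are all joined with probability at most
\[
\prod_{a=0}^{6j-1}\frac{d^2}{dv-2a-1}\le\Bigl(\frac{2d}{v}\Bigr)^{6j},
\]
because $12j\le12v\le dv/2$. The total probability is at most
\[
\sum_{j\ge1}\Bigl(\frac{(2d)^6(v+1)}{v^2}\Bigr)^j=O_d(1/v),
\]
and it remains $O_d(1/v)$ after conditioning on simplicity.
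\end{proof}

\end{document}
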